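# Optimal Convergence of Invariant Graph Networks on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant graph networks (IGNs) are a standard family of higher-order graph neural networks. On graphs sampled from a graphon they converge when given the edge probabilities, but they can miss this limit when given the adjacency matrix. Estimating the probabilities first has been shown to repair this for a subclass of IGNs on dense graphs. We show that one polynomial-time preprocessing step makes *every* IGN converge, for every continuous graphon, as soon as the degree $d$ diverges. For $\alpha$-Hölder graphons with $m$-dimensional latent positions, the minimax rate of convergence is $(\log d/d)^{\alpha/(2\alpha+m)}$. Our polynomial-time rate is $d^{-\alpha/(2\alpha+2m)}$, and for vertex-level outputs no low-degree polynomial estimator improves on it. The main tool is an estimator of the edge probabilities that is minimax optimal entry by entry, with no assumption on rank or eigenvalues.

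## 1 Introduction

A graph neural network has a fixed number of weights but accepts graphs of any size, and it is often trained at one size and used at another. This practice is justified if the output converges as larger graphs are drawn from a common model. Such limits are known for graph convolutional networks [1], [2] and for some graph transformers [3]. The picture is less complete for invariant graph networks [4], which use all permutation-equivariant linear maps between tensors and can match every level of the Weisfeiler–Leman hierarchy [5].

In machine learning, the question was taken up by Cai and Wang [6]. They proved that IGNs are stable in a *partition norm*, which measures a matrix together with its diagonal, and deduced convergence when the input is the matrix of edge probabilities. They also showed that this fails for the observed adjacency matrix. After estimating the probabilities by neighborhood smoothing [7], they recovered convergence on dense graphs for a subclass called IGN-small. Herbst and Jegelka [8] later studied a restricted family of layers that avoids diagonals. This leaves open whether unrestricted IGNs can be made to converge on observed graphs, at what sparsity, and how fast.

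In statistics, edge probability estimation has mostly been studied under mean squared error. Minimax rates [9], [10], spectral algorithms [11] and low-degree lower bounds [12] are available for this loss, and [7] bounds the error in each row. None of these controls the diagonal, on which a loop-free graph carries no direct observation.

Entry-wise results are scarcer. For dense data, Zeleneev [13] proves uniform consistency of a smoother under regularity conditions. A bound of that kind, combined with the stability theorem of [6], would give convergence on dense graphs. However, methods that compare vertices through common neighbors need degrees of order at least $\sqrt n$. Borgs, Chayes, Shah and Yu [14] reach nearly logarithmic degrees, but assume that the kernel has low rank or a low-rank approximation that is accurate in every entry.

### 1.1 Contributions of this paper

Let $n$ be the number of vertices and $d$ the scale of the degrees. We prove that, after a polynomial-time preprocessing step, every IGN converges if $d\to\infty$. The convergence is uniform over vertices and tuples of vertices if $d/\log n\to\infty$. Neither condition can be weakened. For $\alpha$-Hölder graphons on $[0,1]^m$, with any $\alpha>0$ and $m\ge1$, the rates are as follows.

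| Error | Minimax rate | Rate attained in polynomial time |
|---|---|---|
| Partition norm | $r_1=(\log d/d)^{\alpha/(2\alpha+m)}$ | $r_3=d^{-\alpha/(2\alpha+2m)}$ |
| Maximum norm | $r_2=\min\{1,\log n/d\}^{\alpha/(2\alpha+m)}$ | $r_2+r_3$ |

The minimax upper and lower bounds agree up to constants, and the lower bounds already hold for single linear layers. We also prove a lower bound of order $r_3$ for polynomial estimators of degree up to $n^{\alpha/(\alpha+m)}$. Taking the network to be the identity gives the minimax entry-wise rate for sparse graphon estimation, which to our knowledge is also new.

Our approach is as follows. A sparse adjacency matrix is uninformative about a single entry, but all of its averages over large sets of rows and columns concentrate. We therefore want to replace each vertex by a spread-out combination of vertices with nearly the same row of probabilities. One noisy row cannot be compared with a candidate combination on all averages, because there are too many. We first learn at most $n$ averages from half of the graph, and show that any combination of rows that is small on these averages is small in *every* entry (Lemma A3).

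Weighting both rows and columns is familiar from synthetic control methods [15]. Fitting against a short list of tests goes back to [16], and our matrix norm is a small-set version of the cut norm [17].

Section 2 describes the networks, the model and the estimator. Section 3 states the results, and Section 4 lists open questions. The proofs are in the appendices.

### 1.2 Notation

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Vectors and matrices indexed by a subset of $[n]=\{1,\dots,n\}$ are padded with zeros when needed.

For a tensor $U$ on $[n]^p$ and a partition $\pi$ of its $p$ positions, take the root mean square of $U$ over the index tuples that are constant on each block of $\pi$. The *partition norm* $\|U\|_{\rm pn}$ is the maximum of this quantity over $\pi$. For a matrix,
$$\|X\|_{\rm pn}=\max\{n^{-1}\|X\|_{\rm F},\ n^{-1/2}\|\mathrm{diag}\,X\|_2\}.$$
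For $\star\in\{\mathrm{pn},\max\}$, put $\mathcal R_\star(U)=(\mathbb E\|U\|_\star^2)^{1/2}$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the network and on the fixed parameters $\alpha,m,L,M$ introduced below.

## 2 Summary of IGNs and the graphon model

### 2.1 Invariant graph networks

Let $\mathcal Y$ be either $[n]$ or $[0,1]^m$, with the uniform probability measure. A tensor of order $p\ge0$ is a bounded Borel function on $\mathcal Y^p$.

Each partition $\gamma$ of $p$ input positions and $q$ output positions defines a linear map $L_\gamma$ from order $p$ to order $q$. To evaluate $(L_\gamma U)(y_1,\dots,y_q)$, attach one variable to each block of $\gamma$.

1. If two output positions in the same block carry different values of $y$, the result is zero.
2. Otherwise $y$ fixes the variables of all blocks that contain an output position. Average $U$ over the variables of the remaining blocks.

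On $[n]$ these maps span the permutation-equivariant linear maps [4].

An *IGN* $\Psi$ is a finite composition of layers acting on finitely many channels. A layer forms linear combinations of the maps $L_\gamma$ applied to its input channels, one of which may be constant. It then applies a locally Lipschitz function to the vector of channels at each entry. The weights do not depend on $\mathcal Y$, so $\Psi$ acts both on $n\times n$ matrices and on graphons, as in [6].

**Remark 1.** Some authors require different blocks to take different values. This multiplies the output by an indicator of its equality pattern and removes an $O(1/n)$ fraction of the averaged terms, which affects none of our bounds. Vertex features that are fixed bounded Borel functions of the latent positions can also be added as input channels with no change to the upper bounds.

### 2.2 Sparse graphon model

A graphon is a symmetric Borel function $f:[0,1]^m\times[0,1]^m\to[0,1]$. Draw $x_1,\dots,x_n$ independently and uniformly from $[0,1]^m$. Given these positions, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho f(x_i,x_j)$, and $A_{ii}=0$. We observe only $A$. The factor $\rho\in(0,1]$ is known, and we assume $d:=n\rho\ge3$.

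For a tensor $U$ on the cube, let $U^x(i_1,\dots,i_p)=U(x_{i_1},\dots,x_{i_p})$. Put $F=f^x$, including its diagonal, and $B=A/\rho$. We seek an estimate $\hat F$ for which $\Psi(\hat F)$ is close to $\Psi(f)^x$.

Regularity enters through a single quantity. Fix $M\ge1$. For $K\ge1$, define
$$\beta_f(K)=\inf_\omega\ \sup_{x,y}\Big|f(x,y)-\int\omega(x,z)f(z,y)\,dz\Big|,$$
where $\omega$ ranges over symmetric Borel kernels with $|\omega|\le MK$ and $\sup_x\int|\omega(x,z)|\,dz\le M$.

For $L\ge1$, the Hölder class $\mathcal H(\alpha,L)$ consists of the graphons with the following property. For every $y$, the derivatives of $f(\cdot,y)$ up to order $\lceil\alpha\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

### 2.3 Smoothing with learned averages

Choose $K\in[1,n]$. Set $k=\lfloor n/K\rfloor$, $\Lambda=3M$, and
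$$\mathcal U=\{u\in\mathbb R^n:\|u\|_1\le1,\ \|u\|_\infty\le1/k\}.$$
For a vector $z$ and a matrix $X$, define
$$|z|_k=\max_{u\in\mathcal U}|u^\top z|,\qquad \|X\|_k=\max_{u,v\in\mathcal U}|u^\top Xv|,$$
$$\|X\|_k^{\rm rel}=\min_{X=X_1+X_2}\big(\|X_1\|_{\max}+\|X_2\|/k\big).$$
Since $\|u\|_2^2\le1/k$ on $\mathcal U$, we have $\|X\|_k\le\|X\|_k^{\rm rel}$.

Split $[n]$ into two fixed halves whose sizes differ by at most one. Carry out the first two steps below for each half $S$.

1. **(Learning the averages.)** Among $S\times S$ matrices $Q$ with rows in $\Lambda\mathcal U$, choose $\hat Q$ to minimize
$$\|(I-Q)B_{SS}\|_k\quad\text{(exact estimator)}$$
or
$$\|(I-Q)B^\circ\|_k^{\rm rel}\quad\text{(relaxed estimator)}.$$
Here $B^\circ$ is $B_{SS}$ after zeroing the rows and columns of vertices with more than $2d$ neighbors in $S$. Ties are broken using $A_{SS}$ only.

2. **(Replacing each vertex.)** For each $i\notin S$, choose $\hat u_i\in\Lambda\mathcal U$, supported on $S$, to minimize
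$$\big|\hat Q(B_{S,i}-B_{SS}u)\big|_k.$$

3. **(Averaging.)** For all $i,j$, including $i=j$, let $\hat F_{ij}$ be $\hat u_i^\top B\hat u_j$ clipped to $[0,1]$.

The relaxed estimator needs two semidefinite programs and $n$ linear programs. Solving them to additive accuracy $1/n$ is enough for all bounds below, so it runs in polynomial time.

## 3 Theoretical analysis

### 3.1 Entry-wise concentration of $\hat F$

**Theorem 1.** *Let $f$ be any graphon. Put $\tau=0$ for the exact estimator and $\tau=K/\sqrt d$ for the relaxed estimator. Then*
$$\mathcal R_{\rm pn}(\hat F-F)\lesssim\beta_f(K)+\sqrt{\frac{K\log d}{d}}+\tau,\tag{3.1}$$
$$\mathcal R_{\max}(\hat F-F)\lesssim\beta_f(K)+\sqrt{\frac{K\log n}{d}}+\tau.\tag{3.2}$$

The proof uses no geometry, so the cube can be replaced by any probability space in this theorem.

### 3.2 Convergence of the networks

**Theorem 2.** *Let $\Psi$ be any IGN and $\Delta=\Psi(\hat F)-\Psi(f)^x$. The bounds (3.1) and (3.2) hold with $\Delta$ in place of $\hat F-F$. In particular:*

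*(i) Suppose that $f$ is continuous, or that $m=1$ and $f$ is Lipschitz on each product of intervals from a finite partition of $[0,1]$ into nondegenerate intervals. Use the relaxed estimator with $M=1$. If $d\to\infty$ and $K=d^{1/4}$, then $\mathcal R_{\rm pn}(\Delta)\to0$. If $d/\log n\to\infty$ and $K=(d/\log n)^{1/4}$, then $\mathcal R_{\max}(\Delta)\to0$.*

*(ii) For a suitable $M=M(\alpha,m)$, and a suitable $K$ in each case, the following bounds hold uniformly over $f\in\mathcal H(\alpha,L)$:*
$$\text{exact estimator:}\qquad\mathcal R_{\rm pn}(\Delta)\lesssim r_1,\qquad\mathcal R_{\max}(\Delta)\lesssim r_2;$$
$$\text{relaxed estimator:}\qquad\mathcal R_{\rm pn}(\Delta)\lesssim r_3,\qquad\mathcal R_{\max}(\Delta)\lesssim r_2+r_3.$$

**Remark 2.** Part (i) removes both the restriction to IGN-small and the density assumption of [6]. The preprocessing does not depend on $\Psi$. For scalar outputs, the triangle inequality gives transferability between graphs that share a graphon but differ in both size and sparsity.

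### 3.3 Lower bounds

Consider the following three IGNs, each a single linear layer:
$$\Psi_{\rm tr}(f)=\int f(x,x)\,dx,\qquad\Psi_{\rm diag}(f)(x)=f(x,x),\qquad\Psi_{\rm off}(f)(x,y)=f(x,y)\mathbf 1\{x\ne y\}.$$

**Theorem 3.** *For all sufficiently large $n$ and all $3\le d\le n$,*
$$\inf_{T}\sup_{f\in\mathcal H(\alpha,L)}\mathcal R_{\rm pn}\big(T(A)-\Psi_{\rm tr}(f)\big)\gtrsim r_1,\tag{3.3}$$
$$\inf_{T}\sup_{f\in\mathcal H(\alpha,L)}\mathcal R_{\max}\big(T(A)-\Psi(f)^x\big)\gtrsim r_2\quad\text{for }\Psi\in\{\Psi_{\rm diag},\Psi_{\rm off}\}.\tag{3.4}$$
*The infima are over all estimators.*

Thus no preprocessing and no change of architecture can improve $r_1$ or $r_2$. The degree conditions in Theorem 2(i) are also necessary for convergence uniformly over a Hölder class.

The next result concerns low-degree polynomials, a standard proxy for efficient algorithms [18], [19].

**Theorem 4.** *Let $g_1,\dots,g_n$ be polynomials in the entries of $A$, of degree at most $nd^{-m/(\alpha+m)}$. Then*
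$$\sup_{f\in\mathcal H(\alpha,L)}\mathbb E\,\frac1n\sum_{i=1}^n\big(g_i(A)-f(x_i,x_i)\big)^2\gtrsim r_3^2.$$

**Remark 3.** The permitted degree is at least $n^{\alpha/(\alpha+m)}$. The theorem is evidence that the relaxed estimator is optimal among efficient methods, but it is not a lower bound against all polynomial-time algorithms.

**Remark 4.** For a dense Lipschitz graphon on $[0,1]$, the optimal root mean square error over all entries is of order $(\log n/n)^{1/2}$ [9]. In the same setting $r_1=(\log n/n)^{1/3}$ and $r_3=n^{-1/4}$. Evaluating a general IGN is therefore polynomially harder than estimating a typical edge probability.

## 4 Discussion

We have determined when unrestricted IGNs can be made to converge on graphon samples, and at what rate. Three questions remain.

1. Theorem 4 concerns a vertex-level output. We do not know whether scalar outputs have the same computational barrier.
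2. The choices of $K$ in Theorem 2(ii) depend on $\alpha$ and $m$. A data-driven choice would be useful.
3. The semidefinite program is expensive on large graphs. It is natural to ask whether $r_3$ can be attained in nearly linear time.

## Appendix A: Proofs of the upper bounds

We use Bernstein's inequality in two forms. Let $X$ be a sum of independent centered variables, each bounded by $b$, with total variance at most $v$. For $t\ge2$, we have $|X|\lesssim\sqrt{vt}+bt$ with probability at least $1-2e^{-t}$, and also $(\mathbb E|X|^t)^{1/t}\lesssim\sqrt{vt}+bt$.

We also use the following case of [20, Theorem 1.1]. Consider a graph on $N$ vertices with independent edges of probabilities at most $d/N$. With probability at least $1-1/N$, whenever the edges at a set of at most $10N/d$ vertices are deleted and the remaining degrees are at most $2d$, the resulting adjacency matrix is within $C\sqrt d$ of the original expected adjacency matrix in spectral norm. Here $C$ is an absolute constant.

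Put $\delta=\sqrt{K\log d/d}$. All entries of $\hat F-F$ lie in $[-1,1]$, so we may assume that $\delta$ is below a small constant. Since $t\mapsto(\log t)/t$ decreases for $t\ge3$, we then have
$$K\le d,\qquad \frac{K\log n}{n}\le\delta^2,\qquad\frac1{\rho k}\le\frac{2K}{d}.$$

**Lemma A1.** *With probability $1-O(1/n)$, for each half $S$ there is an $n\times S$ matrix $Q^*$ with rows in $\Lambda\mathcal U$ such that $\|Q^*_{SS}\|\le\Lambda$ and*
$$\|F-Q^*F_{S,\cdot}\|_{\max}\le\varepsilon:=\beta_f(K)+C\delta,$$
*where $C$ depends only on $M$.*

*Proof.* Choose $\omega$ with approximation error at most $\beta_f(K)+\delta$, and set $Q^*_{il}=\omega(x_i,x_l)/|S|$. Since $|S|\ge n/3$, these entries are at most $\Lambda/k$ in absolute value.

Fix $i,j$ and condition on $x_i,x_j$. For $l\in S\setminus\{i,j\}$, the variables $\omega(x_i,x_l)f(x_l,x_j)$ are independent, bounded by $MK$, and have second moment at most $M^2K$. The at most two other terms change the average by $O(K/n)$. By Bernstein's inequality, with probability $1-O(n^{-3})$,
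$$\Big|(Q^*F_{S,\cdot})_{ij}-\int\omega(x_i,z)f(z,x_j)\,dz\Big|\lesssim\delta.$$
The same argument for $|\omega(x_i,x_l)|$ bounds the $\ell_1$ norm of row $i$ by $M+O(\delta)\le\Lambda$. Now take a union bound. Finally, $Q^*_{SS}$ is symmetric, so its spectral norm is at most its largest absolute row sum. ∎

**Lemma A2.** *With probability $1-O(1/n)$, we have $\|B-F\|_k\lesssim\delta$.*

*Proof.* The extreme points of $\mathcal U$ have exactly $k$ nonzero entries, each equal to $\pm1/k$. There are at most $e^{t_0}$ of them, where $t_0=k\log(2en/k)\ge\log n$.

Condition on the positions and fix extreme points $u,v$. The diagonal contributes at most $1/k\lesssim\delta$ to $|u^\top(B-F)v|$. The remaining part is
$$\sum_{i<j}(u_iv_j+u_jv_i)(B_{ij}-F_{ij}).$$
Its variance and the size of each summand are both at most $2/(\rho k^2)$. Moreover,
$$\frac{t_0}{\rho k^2}\le\frac{2K\log(4eK)}{d}\lesssim\delta^2.$$
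Apply Bernstein's inequality with $t=3t_0$ and take a union bound over $u,v$. ∎

The next lemma is deterministic. It turns control of averages into control of entries.

**Lemma A3.** *Let $Q^*$ be as in Lemma A1. Let $\hat Q$ be any $S\times S$ matrix with rows in $\Lambda\mathcal U$, and put $\eta=\|(I-\hat Q)F_{SS}\|_k$. For every $w\in\mathbb R^n$,*
$$\|Fw\|_\infty\le\Lambda\,|\hat Q(Fw)_S|_k+\Lambda^2(3\varepsilon+\eta)\|w\|_1.$$

*Proof.* Assume $\|w\|_1=1$. Let $q_j^\top$ be row $j$ of $Q^*$, and put $\bar w=\sum_iw_iq_i$. Then $\bar w\in\Lambda\mathcal U$, because $\mathcal U$ is convex and symmetric. Lemma A1 and the symmetry of $F$ give $\|Fw-F\bar w\|_\infty\le\varepsilon$. Hence, for every $j\in[n]$,
$$\begin{aligned}
|(Fw)_j-q_j^\top(Fw)_S|&\le\varepsilon,\\
|q_j^\top(Fw)_S-q_j^\top F_{SS}\bar w|&\le\Lambda\varepsilon,\\
|q_j^\top F_{SS}\bar w-q_j^\top\hat QF_{SS}\bar w|&\le\Lambda^2\eta,\\
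|q_j^\top\hat QF_{SS}\bar w-q_j^\top\hat Q(Fw)_S|&\le\Lambda^2\varepsilon.
\end{aligned}$$
Also $|q_j^\top\hat Q(Fw)_S|\le\Lambda|\hat Q(Fw)_S|_k$. Adding these five bounds proves the lemma. ∎

### A.1 Proof of Theorem 1

We work on the events of Lemmas A1 and A2.

**Step 1 (Bounding $\eta$).** If $Q$ has rows in $\Lambda\mathcal U$, then $Q^\top u\in\Lambda\mathcal U$ for all $u\in\mathcal U$. Thus
$$\|(I-Q)X\|_k\le(1+\Lambda)\|X\|_k.$$
For the exact estimator, comparison with the feasible matrix $Q^*_{SS}$ gives
$$\eta\le\varepsilon+2(1+\Lambda)\|B-F\|_k\lesssim\varepsilon.$$

Now consider the relaxed estimator. A vertex has more than $2d$ neighbors in $S$ with probability at most $e^{-d/3}$. By Markov's inequality, at most $10|S|/d$ vertices are trimmed, except with probability $O(de^{-d/3})=O(1/d)$. The result of [20] quoted above then gives, with probability $1-O(1/d)$,
$$\|B^\circ-F_{SS}\|\lesssim\sqrt d/\rho+1\lesssim k\tau.$$
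The term $1$ accounts for the diagonal of $F$. Using optimality of $\hat Q$ and $\|Q^*_{SS}\|\le\Lambda$, we obtain
$$\begin{aligned}
\eta&\le\|(I-Q^*_{SS})B^\circ\|_k^{\rm rel}+(1+\Lambda)\|B^\circ-F_{SS}\|/k\\
&\le\varepsilon+2(1+\Lambda)\|B^\circ-F_{SS}\|/k.
\end{aligned}$$
For both estimators, therefore, $\eta\lesssim\varepsilon+\tau$.

**Step 2 (Bounding $\|F(e_i-\hat u_i)\|_\infty$).** For $i\notin S$, put $\xi_i=|\hat Q(B-F)_{S,i}|_k$. For every feasible $u$, the objective defining $\hat u_i$ differs from $|\hat Q(F(e_i-u))_S|_k$ by at most $\xi_i+\Lambda^2\|B-F\|_k$. At the feasible point $u=q_i$, we have $|\hat Q(F(e_i-q_i))_S|_k\le\Lambda\varepsilon$. Hence
$$|\hat Q(F(e_i-\hat u_i))_S|_k\le\Lambda\varepsilon+2\xi_i+2\Lambda^2\|B-F\|_k.$$
Lemma A3 with $w=e_i-\hat u_i$ now gives
$$\|F(e_i-\hat u_i)\|_\infty\lesssim\varepsilon+\tau+\xi_i.$$

**Step 3 (Bounding $|\hat F_{ij}-F_{ij}|$).** Write
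$$\hat u_i^\top B\hat u_j-F_{ij}=\hat u_i^\top(B-F)\hat u_j+\hat u_i^\top F(\hat u_j-e_j)+(\hat u_i-e_i)^\top Fe_j.$$
The first term is at most $\Lambda^2\|B-F\|_k$ in absolute value, however the weights depend on $B$. Step 2 bounds the other two, and clipping cannot increase the error. Thus, for all $i,j$,
$$|\hat F_{ij}-F_{ij}|\lesssim\beta_f(K)+\delta+\tau+\xi_i+\xi_j.\tag{A.1}$$
This holds outside an event of probability $O(1/d)$, which contributes $O(\delta)$ to either risk.

**Step 4 (Bounding $\xi_i$).** In this step we condition only on the positions and on $A_{SS}$. This fixes $\hat Q$ and leaves the entries of $(B-F)_{S,i}$ independent and centered. Each coordinate of $\hat Q(B-F)_{S,i}$ has variance at most $\Lambda^2/(\rho k)$ and summands bounded by $\Lambda/(\rho k)$.

Hölder's inequality gives $|z|_k^t\le k^{-1}\sum_l|z_l|^t$. Consequently, for $t\ge2$,
$$(\mathbb E\xi_i^t)^{1/t}\lesssim(2K)^{1/t}\Big(\sqrt{\frac{tK}{d}}+\frac{tK}{d}\Big).$$
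Taking $t=2\log d$ yields $\mathbb E\xi_i^2\lesssim\delta^2$. Together with (A.1), this proves (3.1).

For (3.2) we may assume $K\log n\le d$. Taking $t=2\log n$ gives
$$\mathbb E\max_i\xi_i^2\le\Big(\sum_i\mathbb E\xi_i^t\Big)^{2/t}\lesssim\frac{K\log n}{d},$$
and (A.1) again completes the proof. ∎

### A.2 Proof of Theorem 2

**Step 1 (Stability of the layers).** Each $L_\gamma$ is a contraction in the maximum norm. It is also a contraction in the partition norm. This stability property is due to [6], and we include the argument.

Fix a partition of the output positions, and draw an output tuple uniformly from those that are constant on its blocks. Condition on the equalities required by $\gamma$, since the output vanishes otherwise. Draw the averaged variables independently. The resulting input tuple is uniform among the tuples that are constant on the blocks of some partition. Jensen's inequality gives $\|L_\gamma U\|_{\rm pn}\le\|U\|_{\rm pn}$.

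Inputs with entries in $[0,1]$ produce hidden values bounded in terms of $\Psi$ alone. Each layer is therefore Lipschitz in both norms on the relevant range.

**Step 2 (Sampling error).** We claim that, for a fixed tensor $U$ on the cube with $|U|\le1$,
$$\mathcal R_{\max}\big(L_\gamma(U^x)-(L_\gamma U)^x\big)\lesssim\sqrt{\log n/n}.\tag{A.2}$$
The positions are almost surely distinct, so the equality conditions agree on the two sides. Fix an output tuple and condition on its positions. In all but an $O(1/n)$ fraction of the averaged terms, the free indices are distinct from each other and from the output indices. These terms have the correct mean. Changing one of the other positions changes the average by $O(1/n)$. The bounded differences inequality and a union bound over output tuples prove (A.2).

The hidden tensors of $\Psi(f)$ are deterministic. Applying (A.2) to each of them and using Step 1, induction over the layers gives
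$$\mathcal R_\star(\Delta)\lesssim\mathcal R_\star(\hat F-F)+\sqrt{\log n/n}.$$
The last term is at most $\sqrt{K\log d/d}$. This proves the first assertion.

**Step 3 (Bounding $\beta_f$).** Divide the cube into $J^m$ equal cells, where $J=\lfloor K^{1/m}\rfloor$. Averaging within cells is an admissible kernel with $M=1$, so $\beta_f(K)\to0$ for continuous $f$. In the piecewise Lipschitz case, for large $K$, divide each piece into intervals of length between $1/K$ and $2/K$. This proves (i).

For (ii), let $\omega$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil-1$ on each cell. It is symmetric and vanishes between different cells. By scaling, $|\omega|\le MJ^m$ for some $M=M(\alpha,m)$, so it is admissible. It reproduces the Taylor polynomial of $f(\cdot,y)$ on each cell, and hence
$$\beta_f(K)\lesssim J^{-\alpha}\lesssim K^{-\alpha/m}.$$
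The four bounds follow, in the order stated, by taking $K$ equal to
$$K_1=\Big(\frac d{\log d}\Big)^{\frac m{2\alpha+m}},\qquad K_2=\max\Big\{1,\frac d{\log n}\Big\}^{\frac m{2\alpha+m}},\qquad K_3=d^{\frac m{2\alpha+2m}},\qquad\min\{K_2,K_3\}.$$
For the third bound we also use $\log d\lesssim K_3$. ∎

## Appendix B: Proofs of the lower bounds

All three lower bounds use the same family of graphons. Fix a smooth function $\psi$ with compact support in $(0,1)^m$. We require that $|\psi|\le1$, that $\psi=1$ on a set of positive measure, and that $\psi$ changes sign when the first coordinate is reflected about $1/2$.

For an integer $J\ge2$, divide the cube into $K=J^m$ equal cells, and let $\phi_a$ be the rescaled copy of $\psi$ on cell $a$. For $\sigma\in\{-1,0,1\}^K$, put
$$f_\sigma(x,y)=\frac12+\epsilon\sum_a\sigma_a\phi_a(x)\phi_a(y),\qquad\epsilon=c_1J^{-\alpha}.$$
Here $c_1>0$ is a small constant, which we may decrease below. For each $y$, the function $f_\sigma(\cdot,y)-1/2$ is a multiple of a single $\phi_a$, with coefficient at most $\epsilon$ in absolute value. Thus $f_\sigma\in\mathcal H(\alpha,L)$ for small $c_1$.

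Define
$$\chi_{ij}=\frac{A_{ij}-\rho/2}{\sqrt{(\rho/2)(1-\rho/2)}},\qquad\lambda=\frac{\rho^2\epsilon^2}{(\rho/2)(1-\rho/2)}\le4\rho\epsilon^2.$$
Given the positions, $\chi_{ij}$ has mean $\sqrt\lambda\sum_a\sigma_a\phi_a(x_i)\phi_a(x_j)$. We identify a graph $H$ with its edge set and call it *even* if all its degrees are even.

### B.1 Proof of Theorem 3

**Step 1 (Two indistinguishable models).** We use a truncated second moment, as is done for block models in [21]. Let
$$J=\big\lceil\max\{J_0,(d/\log d)^{1/(2\alpha+m)}\}\big\rceil,$$
where $J_0$ is a large constant. Then $\epsilon\asymp r_1$ and $\lambda n/K\le4c_1^2\log d$. Since $\log d\lesssim\log K$, we can choose $c_1$ so that
$$\lambda n\le\tfrac18K\log K,\qquad\lambda\le\tfrac1{12}.\tag{B.1}$$
Let $P_0$ and $P_1$ be the laws of $A$ for $\sigma=(0,\dots,0)$ and $\sigma=(1,\dots,1)$. We show that their total variation distance is at most $1/2$.

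Let $\mathcal E$ be the event that no cell contains more than $N_*=\lfloor2n/K\rfloor$ positions. Since $K\lesssim n^{m/(2\alpha+m)}$,
$$\mathbb P(\mathcal E^c)\le Ke^{-n/(3K)}\to0.$$
Put $Z=\mathbb E_x[\mathbf 1_{\mathcal E}\,dP_1(\cdot\mid x)/dP_0]$. To compute $\mathbb E_0Z^2$, take two independent sets of positions $x,x'$. Group the vertices by the pair $(a,b)$ of cells containing $(x_i,x_i')$, and let $N_{ab}$ be the group sizes. For a vertex $i$ in group $(a,b)$, put $s_i=\phi_a(x_i)\phi_b(x_i')$. Then
$$\mathbb E_0Z^2=\mathbb E\Big[\mathbf 1_{\mathcal E}(x)\mathbf 1_{\mathcal E}(x')\prod_{\substack{i<j\\\text{in the same group}}}(1+\lambda s_is_j)\Big].$$

Given the groups, the $s_i$ are independent, symmetric and bounded by one. Expanding the product shows that a group of size $N$ contributes at most
$$h(N)=\sum_{H\text{ even graph on }[N]}\lambda^{|H|}.$$
The function $h$ is nondecreasing and satisfies $h(N)\le e^{\lambda N^2/2}$. Every even graph is an edge-disjoint union of cycles. Writing $(N)_\ell$ for the falling factorial, we therefore have, whenever $\lambda N\le1/2$,
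$$h(N)\le\exp\Big(\sum_{\ell\ge3}\frac{\lambda^\ell(N)_\ell}{2\ell}\Big)\le\exp\big(\lambda^3(N)_3/3\big)\le1+\lambda^3(N)_3.$$

Multinomial counts are negatively associated [22]. In particular, the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the expectations. Thus, with $N\sim\mathrm{Bin}(n,K^{-2})$,
$$\mathbb E_0Z^2\le\big(\mathbb E\,h(\min\{N,N_*\})\big)^{K^2}.$$
Using $\mathbb P(N=t)\le(en/(tK^2))^t$ and $h(\min\{t,N_*\})\le e^{\lambda tn/K}$, we get
$$\mathbb E\,h(\min\{N,N_*\})\le1+\frac{\lambda^3n^3}{K^6}+\sum_{t>1/(2\lambda)}\Big(\frac{2e\lambda n}{K^2}\,e^{\lambda n/K}\Big)^t.$$
By (B.1), the base of the power is at most $K^{-1/2}$ when $J_0$ is large, and the sum runs over $t>6$. Hence
$$\mathbb E_0Z^2\le\exp\Big(\frac{\log^3K+2}{K}\Big)\le1.01$$
for large $J_0$. Since $\mathbb E_0Z=\mathbb P(\mathcal E)\to1$, it follows that, for large $n$,
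$$\mathrm{TV}(P_0,P_1)\le\tfrac12\big(\mathbb E_0|Z-1|+\mathbb P(\mathcal E^c)\big)\le\tfrac12.$$

**Step 2 (The trace, and the maximum norm for $d\ge n^{1/8}$).** The values of $\Psi_{\rm tr}$ in the two models differ by $\epsilon\int\psi^2$. By Step 1, every test between the models has total error probability at least $1/2$. Thresholding an estimator at the midpoint proves (3.3).

Under $P_0$, all entries of $F$ equal $1/2$. Under $P_1$, with probability tending to one, at least two vertices satisfy $\phi_1(x_i)=1$. In that case $F$ has both a diagonal and an off-diagonal entry equal to $1/2+\epsilon$. An estimator of either part of $F$ with maximum error below $\epsilon/2$ would therefore distinguish the models. This proves (3.4) for $d\ge n^{1/8}$, where $r_1\asymp r_2$.

**Step 3 (The maximum norm for $d<n^{1/8}$).** Now take
$$J=\big\lceil\max\{2,(d/\log n)^{1/(2\alpha+m)}\}\big\rceil,\qquad\sigma=(1,0,\dots,0).$$
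Then $\epsilon\asymp r_2$ and $K\lesssim n^{1/8}$. For small $c_1$, we also have $2\lambda n/K\le(\log n)/16$.

Fix a set $V_0$ of $\lceil n^{1/4}\rceil$ vertices. It spans no edge with probability at least $1-\rho|V_0|^2\to1$. We may therefore assume that the estimator ignores the edges inside $V_0$.

Reveal the positions outside $V_0$ and the edges among those vertices. With probability tending to one, at most $2n/K$ of these positions lie in cell 1, and one of them, say $x_{j_0}$, has $\phi_1(x_{j_0})=1$. Condition on such an outcome. The pairs $(x_i,A_{i,V_0^c})$, $i\in V_0$, are then independent. For each $i\in V_0$, consider two events.

- With probability at least $1/2$, the position $x_i$ lies outside cell 1. Then $F_{ii}=F_{ij_0}=1/2$.
- With probability of order $1/K$, we have $\phi_1(x_i)=1$. Then $F_{ii}=F_{ij_0}=1/2+\epsilon$.

The Kullback–Leibler divergence of the second conditional law of $A_{i,V_0^c}$ from the first is at most $2\lambda n/K$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [23, Lemma 2.6]. Thus every estimate of $F_{ii}$, or of $F_{ij_0}$, errs by at least $\epsilon/2$ with probability at least $cn^{-3/16}$, for a constant $c>0$.

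The posterior law of $(x_i)_{i\in V_0}$ is a product whose $i$th factor depends only on row $i$, and these rows are independent. The probability that all $|V_0|$ estimates have error below $\epsilon/2$ is therefore at most
$$(1-cn^{-3/16})^{|V_0|}\to0.$$
This proves (3.4) in the remaining case. ∎

### B.2 Proof of Theorem 4

Let $J=\lceil d^{1/(2\alpha+2m)}\rceil$ and $D=nd^{-m/(\alpha+m)}$. Then
$$\epsilon\asymp r_3,\qquad\frac{\lambda n}{K^2}\le4c_1^2,\qquad D\le\frac{4^mn}{K^2}.\tag{B.2}$$
For $a\le\lfloor K/2\rfloor$, draw the $\sigma_a$ independently and uniformly from $\{-1,0,1\}$. Set the other signs to zero, and call the union of their cells the *background*. Expectations below include this prior.

Put $Y=F_{11}-1/2$, so that $\mathbb EY^2\ge\frac29\epsilon^2\int\psi^4$. By symmetry among the vertices, it suffices to show that $\mathbb E(g-Y)^2\gtrsim\epsilon^2$ for every polynomial $g$ of degree at most $D$.

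**Step 1 (Reduction to one cell).** Fix $a\le\lfloor K/2\rfloor$ and suppose that $x_1$ lies in cell $a$. Let $R$ be the set of vertices lying in cell $a$ or in the background. Condition on $x_1$, on $R$, on the positions outside $R$, and on all signs except $\sigma_a$. Write $\mathbb E_s$ for the conditional expectation when, in addition, $\sigma_a=s$.

The positions in $R\setminus\{1\}$ are independent, and each lies in cell $a$ with probability at most $2/K$. The edges not inside $R$ are independent of those inside $R$, and their law does not depend on $s$.

For graphs $H$ on $R$, the products $\chi_H=\prod_{ij\in H}\chi_{ij}$ are orthonormal under $\mathbb E_0$. Expand $g=\sum_{|H|\le D}g_H\chi_H$, where each $g_H$ depends only on the edges not inside $R$.

Let $s=\pm1$. The sign symmetry of $\psi$ makes $\mathbb E_s\chi_H$ vanish unless every vertex other than 1 has even degree, and then $H$ is even. In that case
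$$|\mathbb E_s\chi_H|\le\lambda^{|H|/2}(2/K)^{v(H)},$$
where $v(H)$ counts the non-isolated vertices other than 1. The Cauchy–Schwarz inequality gives
$$|\mathbb E_sg-\mathbb E_0g|^2\le\Gamma\,\mathbb E_0g^2,\qquad\Gamma=\sum_{\substack{H\text{ even graph on }[n]\\1\le|H|\le D}}\lambda^{|H|}(4/K^2)^{v(H)}.\tag{B.3}$$

**Step 2 (Bounding $\Gamma$).** A connected even graph with $\ell\le D$ edges is determined by the $\ell$ successive vertices of an Euler tour. Each term in this sequence is of one of two kinds.

- It is a new vertex other than 1. There are at most $n$ choices, each contributing a factor $4/K^2$.
- It is vertex 1 or a vertex already listed. There are at most $D$ choices.

These graphs therefore contribute at most $\theta^\ell$ to $\Gamma$, where $\theta=\lambda(4n/K^2+D)$. By (B.2), $\theta\le4(4+4^m)c_1^2$. The weights in (B.3) multiply over connected components, so
$$\Gamma\le\exp\Big(\sum_{\ell\ge3}\theta^\ell\Big)-1.$$
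This can be made smaller than any given positive constant by decreasing $c_1$.

**Step 3 (Bounding the correlation).** Under the conditioning of Step 1, $Y=\epsilon\sigma_a\phi_a(x_1)^2$. The conditional mean of $Yg$ is thus
$$\tfrac13\epsilon\,\phi_a(x_1)^2\,(\mathbb E_1g-\mathbb E_{-1}g).$$
Apply (B.3), average over the conditioning, and use Jensen's inequality. This gives
$$\big|\mathbb E[Yg\mid x_1\in\text{cell }a]\big|\le\epsilon\sqrt{\Gamma\,\mathbb E[g^2\mid x_1\in\text{cell }a,\ \sigma_a=0]}.$$
When $\sigma_a=0$, moving $x_1$ from cell $a$ to the background does not change the law of $A$. The event that $x_1$ lies in the background and $\sigma_a=0$ has probability at least $1/6$. The conditional second moment above is therefore at most $6\,\mathbb Eg^2$.

Since $Y=0$ when $x_1$ lies in the background, averaging over $a$ yields $|\mathbb EYg|\le\epsilon\sqrt{6\Gamma\,\mathbb Eg^2}$. Consequently,
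$$\mathbb E(g-Y)^2\ge\mathbb EY^2-6\Gamma\epsilon^2\gtrsim\epsilon^2$$
for small $c_1$. The supremum of the risk over $\mathcal H(\alpha,L)$ is at least its average under the prior, which completes the proof. ∎
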